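# How Many Labelled Responses Does It Take to Distinguish Two Dynamical Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses of a large language model (LLM) can be classified by treating their token embeddings as trajectories of one of two linear dynamical systems (DSs). Existing guarantees for this method take both systems as known, although in practice they are fitted to labelled responses. We determine what this costs. Let $d$ be the state dimension, $N$ the number of labelled responses per class, and $b$ the Bhattacharyya distance between the two response laws. Over all stable Gaussian linear systems, we prove that the optimal error exponent has order $\min\{b,\,Nb^2/d^2\}$ when $N\ge Cd$, and that no classifier is much better than a coin when $N\le d/15$. The bounds contain no logarithm, mixing time or condition number, and a polynomial-time classifier attains them. For polynomially conditioned centred systems, the number of labels needed passes through three phases as $b$ grows: $d^2/b^2$, then a plateau at $d$, then $d^2/b$ up to logarithms. If the embedding hides a state of dimension $n\ge d$, the first two phases disappear for long responses, and the answer is $nd/b$ up to logarithms. Finally, in the worst case, exact knowledge of both systems in another embedding does not reduce the order of the number of labels, even when the two embeddings are related by a nearly orthogonal linear map.

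## 1 Introduction

Deciding which of two dynamical systems produced a trajectory is a basic task in fault detection and time series analysis. Wilson and Akrout (2026) applied it to hallucination detection. They fit one linear model to the token embeddings of correct LLM responses and another to those of hallucinated responses, and they label a new response by comparing prediction residuals. Akrout and Wilson (2026), whose paper is our starting point, study this rule as a test between two Gaussian linear systems and give error bounds that decay exponentially with the response length.

That analysis gives the classifier the true operators. Each operator has $d^2$ entries, and the labelled responses needed to estimate them are expensive. The tokens of a response may also be so strongly correlated that the response explores only a few directions of the state space. Three questions follow.

- *i) What error is achievable when the systems are unknown?* In particular, must the systems be identified before they can be told apart?
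- *ii) Can longer responses replace labels?* Does the answer change when the embedding shows only part of the state?
- *iii) What is a model fitted in another embedding worth?* How many labels does it save?

Our contributions are the following.

- **Result 1 (Optimal exponent with unknown dynamics).** For the model of Akrout and Wilson, with unknown operators, noise means and noise covariances, we find the optimal error exponent up to absolute constants. Reliable classification takes $\Theta(d+d^2/b^2)$ labelled responses. Identifying the systems first calls for about $d^2/b$, which can be larger by a factor $\sqrt d$.
- **Result 2 (Three phases).** For centred systems with polynomially bounded conditioning, fewer than order $d$ labels suffice only once $b$ exceeds $d$. With one labelled trajectory per class, $b$ must be about $d^2$, so classification is then as hard as identification.
- **Result 3 (Hidden state).** With $n\ge d$ hidden states and long responses, about $nd/b$ labels are necessary and sufficient. The saving in Result 1 therefore depends on observing the state.
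- **Result 4 (Cross-embedding transfer).** The lower bounds of Results 1 and 2 still hold when both systems are known up to a nearly orthogonal change of embedding. Transfer without labels is possible when the two systems stay far apart under all such changes.

| Discriminability | Labels needed, state observed | Labels needed, $n=d$ hidden states |
|---|---|---|
| $C\le b\le\sqrt d$ | $\Theta(d^2/b^2)$ | $\widetilde\Theta(d^2/b)$ |
| $\sqrt d\le b\le d$ | $\Theta(d)$ | $\widetilde\Theta(d^2/b)$ |
| $d\le b\le d^2$ | $\widetilde\Theta(d^2/b)$ | $\widetilde\Theta(d^2/b)$ |

*Table 1: Minimax number of labelled responses for centred, polynomially conditioned systems and sufficiently long responses.*

*Notation*: The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|x\|_M^2=x^\top Mx$. The spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. The symbols $\asymp$ and $\Theta$ hide absolute constants, and $\widetilde\Theta$ also hides logarithms.

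## 2 Prior work

**Distinguishability of known systems.** The Bhattacharyya distance controls the error of a test between two known laws (Kailath, 1967). Spectral versions of it are standard in time series discrimination (Kakizawa et al., 1998). Chatzikiriakos and Iannelli (2024) give finite-sample bounds for selecting a linear system from a known finite list. Akrout and Wilson (2026) treat two known systems, and Akrout et al. (2026) apply the method to LLM safety. In our problem the two candidates are seen only through examples.

**Classification from training data.** This problem goes back to Ziv (1988) and Gutman (1989), who studied fixed finite alphabets. For independent observations, Gerber and Polyanskiy (2024) found the minimax trade-off between training and test sizes in several large models, and Gerber et al. (2023) added the dependence on the error probability. The term $Nb^2/d^2$ below is the analogue of their trade-off for $d^2$ parameters. Our quadratic statistic adapts their idea and is related to the covariance test of Cai and Ma (2013). Those analyses do not cover dependent tokens with arbitrary mixing and conditioning. A formal use of their trade-off would predict $1+d^2/b^2$ labels, which Table 1 shows to be wrong for $\sqrt d\ll b\ll d^2$. For finite hidden Markov models, Huang et al. (2018) showed that testing can be as hard as learning.

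**Identification of dynamical systems.** Finite-sample identification is studied by Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) for an observed state, and by Lee (2022) and Bakshi et al. (2023) for a hidden one. The closest work is Tu et al. (2024). They show that least squares behaves as it does on independent data once there are order $d$ trajectories, and our preliminary fit works in this regime. We also use fractional posteriors (Zhang, 2006; Bhattacharya et al., 2019), averaging over the sample size (Yang and Barron, 1999), and the second-moment method (Ingster and Suslina, 2003).

## 3 Problem setup and outline

### 3.1 Dynamical systems for responses

A response is a vector $y=(z_1,\dots,z_L)\in\mathbb R^{Ld}$ of $L\ge2$ token embeddings, possibly after a Koopman lift. As in Akrout and Wilson (2026), it is a stationary trajectory of

$$z_{t+1}=Az_t+\xi_t,\qquad \xi_t\sim\mathcal N(m,\Sigma)\ \text{independent},\qquad \rho(A)<1,\quad\Sigma\succ0. \tag{1}$$

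Let $\mathcal S$ be the set of all resulting laws $\mathcal N(\mu,\Gamma)$ of $y$. Let $\mathcal S_\kappa$ be the subset with $\mu=0$ and $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$.

We use two linear constraints satisfied by every law in $\mathcal S$.

- The mean $\mu$ lies in the $d$-dimensional space $\mathcal M$ of constant sequences.
- The precision $\Gamma^{-1}$ lies in the space $\mathcal Q$ of symmetric block tridiagonal matrices whose subdiagonal blocks all agree and whose diagonal blocks all agree except for the first and last. This follows by writing out the density of (1). We have $\dim\mathcal Q\le4d^2$.

### 3.2 Classification as a testing problem with unknown hypotheses

Correct and hallucinated responses have unknown laws $P_c,P_h$ in a class $\mathcal C$. They satisfy $\mathsf B(P_c,P_h)\ge b$, where $\mathsf B$ is defined in Section 4. A classifier knows $\mathcal C$ and $b$. It receives $N$ independent responses from each law and must label one further independent response.

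**Definition 1.** A classifier *attains exponent $t$* if the following holds for every admissible pair. With probability at least $0.9$ over the training stage, both of its conditional error probabilities are at most $e^{-t}$. We write $\mathsf E(N,b)$ for the supremum of the attainable exponents on $\mathcal S$. We write $N^*(\mathcal C,b)$ for the least $N\ge1$ at which exponent $\log10$ is attainable on $\mathcal C$.

The *overall error* is the error probability averaged over the training stage and a uniformly random label. Exponent $\log 10$ implies overall error at most $0.19$. Conversely, by Markov's inequality, overall error at most $1/200$ implies exponent $\log10$.

### 3.3 Outline

Section 4 defines the measure of discriminability. Section 5 answers question *i*, Sections 6 and 7 answer question *ii*, and Section 8 answers question *iii*. The proofs are in the appendices.

## 4 The Response Discriminability

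**Definition 2.** The *discriminability* of two response laws is their Bhattacharyya distance $\mathsf B(P_c,P_h)=-\log\int\sqrt{p_cp_h}$.

The Bayes error for known laws and equal priors satisfies (Kailath, 1967)

$$\tfrac14e^{-2\mathsf B}\le P_{\rm Bayes}\le\tfrac12e^{-\mathsf B}. \tag{2}$$

Thus $\mathsf B$ is, within a factor of two, the exponent available with unlimited training data. For Gaussian laws,

$$\mathsf B=\tfrac14\|\mu_c-\mu_h\|^2_{(\Gamma_c+\Gamma_h)^{-1}}+\sum_i\varphi(\gamma_i),\qquad\varphi(\gamma)=\tfrac12\log\cosh\big(\tfrac12\log\gamma\big), \tag{3}$$

where the $\gamma_i$ are the eigenvalues of $\Gamma_c^{-1}\Gamma_h$. We use three facts.

- **(F1)** $\mathsf B$ is unchanged by a common invertible linear map, and $\varphi(\gamma)\le\frac14|\log\gamma|$.
- **(F2)** For centred laws whose covariances have spectra between two positive absolute constants, $\mathsf B\asymp\|\Gamma_c-\Gamma_h\|_F^2$. This follows from (3).
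- **(F3)** On centred nondegenerate Gaussian laws, $\sqrt{\mathsf B}$ is a metric (Sra, 2016).

Akrout and Wilson use the quantity $\delta^2=\mathbb E\|(A_c-A_h)z_t\|^2$, written here for a fully observed state. Suppose both systems are centred, with noise covariance $\sigma^2I$ and the same token marginal. Then $\mathrm{KL}(P_c\|P_h)=(L-1)\delta^2/(2\sigma^2)$. If moreover $\Gamma_c$ and $\Gamma_h$ agree within a constant factor, then $\mathsf B\asymp L\delta^2/\sigma^2$.

## 5 Exponential Separability with Unknown Dynamics

**Result 1 (Optimal exponent).** *There are absolute constants $c,C,C_0$ such that the following hold for all $d\ge1$, $L\ge2$ and $b>0$.*

*(a) If $N\ge C_0d$, then*

$$c\min\Big\{b,\frac{Nb^2}{d^2}\Big\}-C\ \le\ \mathsf E(N,b)\ \le\ C\min\Big\{b,\frac{Nb^2}{d^2}\Big\}+C. \tag{4}$$

*The left side is attained by a classifier that runs in time polynomial in $N,L,d$.*

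*(b) If $1\le N\le d/15$, every classifier has overall error at least $0.48$ on some admissible pair, however large $b$ is.*

*(c) For $b\ge C$, we have $N^*(\mathcal S,b)\asymp d+d^2/b^2$.*

*Proof.* See Appendices A and B. ∎

Running times count arithmetic operations and symmetric eigendecompositions.

Fitting $d^2$ parameters to $N$ responses leaves an excess prediction error of order $d^2/N$ per response (see Tu et al., 2024). An argument that first identifies the systems to accuracy $b$ therefore asks for $N$ of order $d^2/b$. By (4), that many labels are indeed needed to keep a constant fraction of the Bayes exponent. Reliable classification starts earlier. At $b=\sqrt d$ it takes order $d$ labels rather than $d^{3/2}$.

The classifier begins with a least-squares fit, which gives the covariance of the *whole response* within a factor of two. This already detects large differences of mean or variance. If these do not account for a fixed fraction of $b$, the discriminability is spread over many weak directions. The Markov property then places a constant fraction of it in a known space of dimension $4d^2$, where an unbiased quadratic statistic detects it.

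Stability plays little part in this argument.

**Corollary 1 (Unstable systems).** *Consider centred systems (1) started at $z_1\sim\mathcal N(0,\Sigma)$, with no restriction on $A$. The left side of (4) is attained in polynomial time whenever $N\ge Cd\log L$.*

*Proof.* See Appendix A. ∎

## 6 Separability from Few Responses

For $b$ much larger than $d$, the hard pairs behind Result 1(b) are very ill-conditioned. One might hope that, under moderate conditioning, a single long response could stand in for many short ones. This happens only when $b$ is large.

**Result 2 (Three phases).** *Let $\ell=\log(\kappa dL)$. For $\kappa\ge1$ and $b\ge C$,*

$$N^*(\mathcal S_\kappa,b)\le C\Big(1+\frac{d^2}{b^2}+\min\Big\{d,\frac{d^2\ell}{b}\Big\}\Big),$$

*and this is attained in polynomial time. If also $\kappa\ge(dL)^C$ and $b\le c\,dL/\ell$, then*

$$N^*(\mathcal S_\kappa,b)\ge\begin{cases}c\,(d+d^2/b^2),&b\le d,\\[2pt] c\,d^2/(b\ell^2),&b>d.\end{cases}$$

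*Proof.* See Appendix C. ∎

Every pair in $\mathcal S_\kappa$ has $\mathsf B\le dL\ell$, so the restriction on $b$ omits only a logarithmic range.

The lower bound comes from a state that varies smoothly. Each response then stays near its own low-dimensional subspace. When $N$ is small, the subspace of the new response is linearly independent of those seen in training. The labels say almost nothing about how the dynamics act on it.

## 7 The Cost of a Hidden State

An embedding need not determine the state of the model that generated it. Let $\mathcal O_{n,\kappa}$ be the set of laws of $L$ consecutive $d$-dimensional outputs of a stationary centred Gaussian linear system with at most $n$ states, subject to $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$. Process noise and measurement noise are both allowed.

**Result 3 (Hidden state).** *Let $n,\kappa\ge2$ and $b\ge C$. Then*

$$N^*(\mathcal O_{n,\kappa},b)\le C\Big(1+\frac{d(n+d)\log(\kappa ndL)}{b}\Big).$$

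*If $L\ge Cd^2n^4$, then $N^*(\mathcal O_{n,\kappa},b)\ge c\,nd/b$, even when $P_c$ is known to be white noise.*

*Proof.* See Appendix D. ∎

For $n\ge d$ the two bounds match up to one logarithm. At $n=d$ the hidden model has order $d^2$ parameters, just as (1) does, yet it needs $d^2/b$ labels where (1) needs $d^2/b^2$. A hidden state can place weak resonances at unknown frequencies, and the classifier has to find them before it can use them.

## 8 Generalization Across Embeddings

Let $\mathcal T$ be the set of $d\times d$ matrices with all singular values in $[0.9,1.1]$. Write $TP$ for the law of $(Tz_1,\dots,Tz_L)$ when $(z_1,\dots,z_L)\sim P$. Suppose $P_c$ and $P_h$ are known exactly in a source embedding. The target responses follow $TP_c$ and $TP_h$ for an unknown $T\in\mathcal T$, and no response is observed in both embeddings. This is the intertwining assumption of Akrout and Wilson (2026) with zero defect.

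Their accuracy bound for reusing the source operators unchanged needs a further hypothesis. Take $d=2$, $A_c=-A_h=\operatorname{diag}(\frac12,-\frac12)$ and standard noise, and let $T$ swap the two coordinates. Then $TP_c=P_h$ and $TP_h=P_c$. An accuracy tending to one in the source therefore tends to zero in the target.

**Result 4 (Cross-embedding transfer).**

*(a) Each impossibility statement in Results 1 and 2 already holds on a family $\{(TP_c,TP_h):T\in\mathcal T\}$ generated by one fixed, known pair. The pair depends only on $d,L,N,b$.*

*(b) Let $P_c,P_h\in\mathcal S_\kappa$ be known, and put $b_{\rm orb}=\inf_{T,T'\in\mathcal T}\mathsf B(TP_c,T'P_h)$. With no target training data, the minimax overall error over $T\in\mathcal T$ lies between*

$$\tfrac18e^{-2b_{\rm orb}}\qquad\text{and}\qquad Cd^2\log(\kappa dL)/b_{\rm orb}.$$

*Proof.* See Appendix E. ∎

By (F1), the change of embedding destroys no discriminability. Part (a) says that using this discriminability can still cost as many labels as training from scratch. Part (b) shows that transfer without labels depends on the distance between the orbits of the two systems.

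## 9 Conclusion

We have determined the error exponent and the number of labelled responses needed to distinguish two unknown stable Gaussian linear systems, up to absolute constants and uniformly in mixing time and conditioning. Classification can need fewer labels than identification, by a factor as large as $\sqrt d$. Up to logarithms, this advantage is lost when there are fewer responses than dimensions, and it is lost when the state is hidden. Exact models in another embedding do not improve these worst-case rates.

**Limitations and future directions**: All results assume Gaussian linear dynamics. They are minimax statements, so particular pairs can be easier. We have not optimized constants or run experiments. The classifier of Result 1 takes $b$ as an input. Results 2 and 3 assume centred responses and leave logarithmic gaps. The classifiers given for Results 3 and 4(b) are not efficient, and the exact rate for $n\ll d$ hidden states is not settled here.

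# Appendices

We use Bernstein's inequality, nets on the sphere, Gaussian sample covariance bounds and the Hanson–Wright inequality as stated in Vershynin (2018). The last says that if $g\sim\mathcal N(0,S)$ with $\|S\|\le C$, then

$$\mathbb P\big(|g^\top Qg-\langle Q,S\rangle|>x\big)\le2\exp\big(-c\min\{x^2/\|Q\|_F^2,\ x/\|Q\|\}\big).$$

## Appendix A: Proof of achievability in Result 1 and Corollary 1

We may assume $b\ge C$, since otherwise the left side of (4) is negative. Split each training set into four parts of size $\lfloor N/4\rfloor$. In parts 1, 3 and 4, replace disjoint pairs $(y,y')$ by $(y-y')/\sqrt2$. Each of these parts then holds $N'\ge N/16$ independent responses of the centred system.

**Lemma 1 (Preliminary fit).** *If $N\ge C_0d$, then parts 1 and 2 give estimates such that, with probability at least $0.98$,*

$$\tfrac12\widetilde\Gamma\preceq\Gamma\preceq2\widetilde\Gamma,\qquad\|\widetilde\mu-\mu\|_{\widetilde\Gamma^{-1}}\le1. \tag{5}$$

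*Proof.* From part 1, compute the least-squares operator $\widehat A$, its residual covariance $\widehat\Sigma$, and the sample covariance $\widehat G$ of the first tokens. Let $G_t=\operatorname{Cov}(z_t)$ and $\bar G=\sum_{t<L}G_t$. For response $i$ and $t<L$, set

$$u_{it}=\bar G^{-1/2}z_{it},\qquad e_{it}=\Sigma^{-1/2}(z_{i,t+1}-Az_{it}),$$

$$V=\frac1{N'}\sum_{i,t}u_{it}u_{it}^\top,\qquad M=\frac1{N'}\sum_{i,t}e_{it}u_{it}^\top.$$

Each estimate below fails with probability at most $0.001$ when the constants are large enough.

For a unit vector $w$, the quantity $w^\top Vw$ is an average of $N'$ independent nonnegative Gaussian quadratic forms with mean one. Such forms are subexponential with an absolute constant. Bernstein's inequality and a $1/4$-net give $\|V-I\|\le\frac12$.

For unit vectors $a,w$, the variable $\exp(\lambda N'a^\top Mw-\lambda^2N'w^\top Vw/2)$ has mean one, because $e_{it}$ is standard normal given the past. Hence $\mathbb P(a^\top Mw>x,\ \|V\|\le2)\le e^{-N'x^2/4}$. Taking nets for $a$ and $w$ gives $\|M\|\le C\sqrt{d/N}$.

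The normal equations read

$$\Sigma^{-1/2}(\widehat A-A)\bar G^{1/2}=MV^{-1},$$

$$\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}=\frac{\sum_{i,t} e_{it}e_{it}^\top}{N'(L-1)}-\frac{MV^{-1}M^\top}{L-1}.$$

So $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ is within $C\sqrt{d/N}$ of $I$ in spectral norm. The same holds for $G_1^{-1/2}\widehat GG_1^{-1/2}$.

Define

$$Wy=\big(\widehat G^{-1/2}z_1,\ (\widehat\Sigma^{-1/2}(z_{t+1}-\widehat Az_t))_{t<L}\big),\qquad\widetilde\Gamma=(W^\top W)^{-1}.$$

For a fresh centred response $y$, let $\varepsilon$ be the standard normal vector given by the same formula with the true parameters. Then $Wy=J(I+E)\varepsilon$. Here $J$ is block diagonal with singular values $1\pm C\sqrt{d/N}$. The first block row of $E$ is zero, and block row $t+1$ maps $\varepsilon$ to $\Sigma^{-1/2}(A-\widehat A)z_t$. Summing the squared norms of the block rows,

$$\|E\|^2\le\|MV^{-1}\|^2\sum_{t<L}\|\bar G^{-1/2}G_t\bar G^{-1/2}\|. \tag{6}$$

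By stationarity the sum equals one, so $\|E\|^2\le Cd/N$. Thus $W\Gamma W^\top$ has spectrum in $[\frac12,2]$, which is the first claim.

Let $\widetilde\mu$ be the $\widetilde\Gamma^{-1}$-orthogonal projection onto $\mathcal M$ of the average of part 2. Given part 1, its expected squared error in that norm is at most $Cd/N$. Markov's inequality gives the second claim. ∎

For Corollary 1, take $\widetilde\mu=0$. There $G_t$ is increasing in $t$, so $\bar G\succeq(L-t)G_t$ and the sum in (6) is at most $1+\log L$. Lemma 1 therefore holds for $N\ge Cd\log L$. The rest of this appendix uses only (5) and $\Gamma^{-1}\in\mathcal Q$, so it proves the corollary as well.

Condition on (5) for both classes. Change coordinates linearly so that $\widetilde\Gamma_c$ and $\widetilde\Gamma_h$ are diagonal and the smaller of their $i$th entries is $1$. Call the larger entry $\lambda_i$. We keep the name $\mathcal Q$ for the transformed space of precisions.

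Put $\Lambda=2^{16}$. For $a\in\{c,h\}$, let $F_a$ be the set of $i$ with $\lambda_i>\Lambda$ and $(\widetilde\Gamma_a)_{ii}=1$. Fix a small absolute constant $\alpha\le1/10$, to be chosen in Case 3. The classifier uses the first case that applies.

**Case 1: $x_0:=\sum_{i\in F_a}\log\lambda_i\ge\alpha b$ for some $a$.** Let $k=|F_a|$, so that $4^k\le e^{x_0/8}$. Let $u$ be the restriction of $y-\widetilde\mu_a$ to $F_a$. Output $a$ exactly when $\|u\|^2\le4x_0$.

Under class $a$, the mean of $u$ has norm at most one and its covariance is at most $2I$. Hence $\mathbb Ee^{\|u\|^2/16}\le e^{1/8}2^{k/2}$. Under the other class, the covariance is at least $\operatorname{diag}(\lambda_i)/2$. Whatever the mean,

$$\mathbb Ee^{-\|u\|^2/16}\le\prod_{i\in F_a}(1+\lambda_i/16)^{-1/2}\le4^ke^{-x_0/2}.$$

By Markov's inequality, both errors are at most $2e^{-x_0/8}\le2e^{-\alpha b/8}$.

**Case 2: $\Delta^2:=\|\widetilde\mu_c-\widetilde\mu_h\|^2_{(\widetilde\Gamma_c+\widetilde\Gamma_h)^{-1}}\ge\alpha b$.** Let $w=(\widetilde\Gamma_c+\widetilde\Gamma_h)^{-1}(\widetilde\mu_c-\widetilde\mu_h)/\Delta$. Under class $a$, the variable $w^\top y$ has variance at most $2$ and mean within $1$ of $w^\top\widetilde\mu_a$. These two centres are $\Delta$ apart. Thresholding at their midpoint gives errors at most $Ce^{-c\alpha b}$.

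**Case 3: neither case applies.** Consider the vectors that vanish on $F_c\cup F_h$ and are orthogonal to $\widetilde\mu_c-\widetilde\mu_h$. Let the columns of $U$ be an orthonormal basis of this subspace. Its codimension $r$ is at most $1+2\alpha b/\log\Lambda$.

Put $x=U^\top(y-\widetilde\mu_c)=U^\top(y-\widetilde\mu_h)$. Under class $a$, the vector $x$ is Gaussian. Its mean has norm at most $\sqrt\Lambda$, and its covariance $S_a=U^\top\Gamma_aU$ satisfies $\frac12I\preceq S_a\preceq2\Lambda I$. Let $D=S_c-S_h$.

*Step 1: $\|D\|_F^2\ge c_1b$, with $c_1$ independent of $\alpha$.* By (5), the mean term in (3) is at most $\frac12(\Delta+2)^2\le\alpha b+4$.

List the eigenvalues $\gamma_i$ of $\Gamma_c^{-1}\Gamma_h$ and $\gamma_i'$ of $S_c^{-1}S_h$ in decreasing order. Interlacing gives $\gamma_i\ge\gamma_i'\ge\gamma_{i+r}$. The function $\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Therefore $\sum\varphi(\gamma_i)$ exceeds $\sum\varphi(\gamma_i')$ by at most the contribution of the $r$ largest and $r$ smallest $\gamma_i$.

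By (5) and the minimax principle, each $\gamma_i$ is within a factor $4$ of the corresponding eigenvalue of $\widetilde\Gamma_c^{-1}\widetilde\Gamma_h$. By (F1), the contribution just described is at most

$$\tfrac14\big(2\alpha b+2r\log(4\Lambda)\big)\le2\alpha b+C.$$

Thus $\sum\varphi(\gamma_i')\ge b-3\alpha b-C\ge b/2$. The claim follows from (F2).

*Step 2: a known space captures $D$.* Let $\Pi$ be the orthogonal projection onto $U^\top\mathcal QU$, a space of dimension at most $4d^2$. By the Schur complement formula,

$$S_a^{-1}=U^\top\Gamma_a^{-1}U-R_a,\qquad 0\preceq R_a\preceq U^\top\Gamma_a^{-1}U\preceq2I,\qquad\operatorname{rank}R_a\le r.$$

The matrix $Q_0=U^\top(\Gamma_h^{-1}-\Gamma_c^{-1})U$ lies in the range of $\Pi$. It equals $S_h^{-1}DS_c^{-1}+R$ with $\|R\|_F\le4\sqrt r$. Also $\langle S_h^{-1}DS_c^{-1},D\rangle\ge\|D\|_F^2/(4\Lambda^2)$.

By Step 1, we can choose $\alpha$ small enough, and the lower bound on $b$ large enough, that $4\sqrt r\le\|D\|_F/(8\Lambda^2)$. Then $\langle Q_0,D\rangle\ge\|D\|_F^2/(8\Lambda^2)$ and $\|Q_0\|_F\le5\|D\|_F$. Hence

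$$s:=\|\Pi D\|_F^2\ge\frac{\langle Q_0,D\rangle^2}{\|Q_0\|_F^2}\ge c_2b=:s_0 .$$

*Step 3: the statistic.* Let $\widehat S_a$ be the sample covariance of $U^\top y$ in part 3. Put $\widehat Q=\Pi(\widehat S_c-\widehat S_h)$ and $f=\|\widehat Q\|_F$.

We have $\mathbb E\widehat Q=\Pi D$, and the inner product of $\widehat Q$ with any fixed matrix of unit Frobenius norm has variance at most $C/N$. By the inequalities of Chebyshev and Markov, with probability at least $0.98$,

$$\langle\widehat Q,D\rangle\ge s/2,\qquad f^2\le C(s+d^2/N).$$

Form $Q$ by setting to zero the eigenvalues of $\widehat Q$ whose modulus exceeds $8\Lambda f^2/s_0$. The removed part has nuclear norm at most $s_0/(8\Lambda)$, and $\|D\|\le2\Lambda$. So

$$\langle Q,D\rangle\ge s/4,\qquad\|Q\|_F\le f,\qquad\|Q\|\le8\Lambda f^2/s_0 .$$

From part 4, compute the sample version $\tau$ of $\frac12\langle Q,S_c+S_h\rangle$. With probability at least $0.98$, its error is at most $Cf$. Output $c$ exactly when $x^\top Qx>\tau$.

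*Step 4: the error.* Let $t=ss_0/f^2$, so that $s/f\ge\sqrt t$. We claim that both errors are at most $Ce^{-ct}$. This is trivial unless $t$ exceeds a large constant, which we now assume.

Under class $a$, write $x=m_a+g$ with $g$ centred. The number $\langle Q,S_a\rangle+m_a^\top Qm_a$ lies on the correct side of $\tau$, at distance at least $s/8-Cf\ge s/16$. The term $2m_a^\top Qg$ is Gaussian with standard deviation at most $Cf$. The Gaussian tail bound and Hanson–Wright bound the error by

$$C\exp\big(-c\min\{s^2/f^2,\ s/\|Q\|\}\big)\le Ce^{-ct}.$$

Finally,

$$t\ge\frac{c\,ss_0}{s+d^2/N}\ge\frac{c\,s_0^2}{s_0+d^2/N}\ge c\min\Big\{b,\frac{Nb^2}{d^2}\Big\}.$$

The training events fail with total probability at most $0.08$. Every step is linear algebra in dimension polynomial in $L$ and $d$. This proves the left side of (4), the upper bound in Result 1(c), and Corollary 1. ∎

## Appendix B: Proof of the impossibility statements in Result 1

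Let $p_X$ be the density of $\mathcal N(0,I+X)$. For $\|X\|,\|X'\|\le\frac12$, a Gaussian integral and the power series of $\log\det$ give

$$\int\frac{p_Xp_{X'}}{p_0}=\det(I-XX')^{-1/2}\le\exp\Big(\tfrac12\operatorname{tr}(XX')+\tfrac12\|XX'\|_F^2\Big). \tag{7}$$

**Lemma 2 (Unknown rotation).** *Let $N\ge d$ and $1\le b\le cd$. There is a pair in $\mathcal S_2$ with $\mathsf B=b$ and $P_c=\mathcal N(0,I)$ that has the following property. Apply a common Haar rotation $O\in SO(d)$ to both classes. Let $\mathbb P_a$ be the joint law of the training data and a new response of class $a$. Then $\mathrm{KL}(\mathbb P_h\|\mathbb P_c)\le CNb^2/d^2$.*

*Proof.* Let $J$ be diagonal with entries $\pm1$ and $|\operatorname{tr}J|\le1$. Take $A_h=\tau J$ and $\Sigma_h=(1-\tau^2)I$, with $0<\tau\le\frac15$. After rotation, the response covariance is $I+X$, where

$$X=T_0\otimes I+T_1\otimes U,\qquad U=OJO^\top.$$

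Here $T_0$ has entries $\tau^{|s-t|}$ at even nonzero lags, $T_1$ has these entries at odd lags, and both vanish elsewhere. We have $\|X\|\le2\tau/(1-\tau)\le\frac12$ and $\|X\|_F^2\asymp dL\tau^2$. By (F2) and continuity, we can choose $\tau^2\asymp b/(dL)$ so that $\mathsf B=b$.

For an independent copy $X'$,

$$\operatorname{tr}(XX')=d\|T_0\|_F^2+\|T_1\|_F^2\operatorname{tr}(UU').$$

Moreover $d\|T_0\|_F^2+\|XX'\|_F^2\le CdL\tau^4\le Cb^2/d$ and $\|T_1\|_F^2\le Cb/d$.

The map $O\mapsto\operatorname{tr}(UU')$ is $2\sqrt d$-Lipschitz in Frobenius norm and has mean at most $1/d$. A $\lambda$-Lipschitz function on $SO(d)$ is subgaussian with variance proxy $C\lambda^2/d$ (Meckes, 2019, Chapter 5). Hence $\mathbb Ee^{x\operatorname{tr}(UU')}\le e^{x/d+Cx^2}$ for $x\ge0$.

Let $\mathsf D_k$ be the KL divergence of the mixture law of $k$ class-$h$ responses from $P_c^{\otimes k}$. Using $\mathrm{KL}\le\log(1+\chi^2)$ and (7),

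$$\mathsf D_{2N}\le C\big(Nb^2/d+Nb/d^2+N^2b^2/d^2\big)\le CN^2b^2/d^2 .$$

The increment $\mathsf D_{k+1}-\mathsf D_k$ equals a constant minus the conditional entropy of response $k+1$ given the earlier ones. By exchangeability it is nondecreasing in $k$. The class-$c$ training data are independent of $O$. Therefore

$$\mathrm{KL}(\mathbb P_h\|\mathbb P_c)=\mathsf D_{N+1}-\mathsf D_N\le\mathsf D_{2N}/N. \qquad∎$$

**The right side of (4).** Applying (2) to any pair with $\mathsf B=b$ gives $\mathsf E\le2b+\log4$. It remains to treat $1\le b\le d^2/N\le d/C_0$, where Lemma 2 applies.

Suppose a classifier attains exponent $t\ge1$. Let $\mathcal A$ be the event that its conditional error under $P_c$ is at most $e^{-t}$ and that it outputs $h$. Since $P_c$ does not depend on $O$, this event is determined by the data and the classifier's own randomness. We have $\mathbb P_c(\mathcal A)\le e^{-t}$ and $\mathbb P_h(\mathcal A)\ge0.9(1-e^{-t})\ge\frac12$. Data processing gives $t/2-\log2\le CNb^2/d^2$, as required.

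**Lemma 3 (Masking).** *Let $u$ be a centred stationary system (1) in $\mathbb R^q$. Let $v$ be its last coordinate, with $L\times L$ covariance $\Gamma_v$. Suppose that the positive integers $k,m$ satisfy $k(q+1)\le d$ and $7Nm\le k$. Suppose also that the eigenvalues of $\Gamma_v$ beyond the $m$ largest sum to at most $\tau=10^{-6}d^{-4}$.*

*Then there is a centred pair in $\mathcal S$ with*

$$\mathsf B(P_c,P_h)=\tfrac k2\log\det(I+\Gamma_v)$$

*such that every classifier has overall error at least $0.48$ on $(TP_c,TP_h)$ for some $T$ with $\|T-I\|\le0.1$. If the response covariance of $u$ has spectrum in $[1/\kappa_0,\kappa_0]$, all these laws lie in $\mathcal S_\kappa$ with $\kappa=\kappa_0(2d)^C$.*

*Proof.* Take $k$ independent copies of $u$, and collect their last coordinates in $v_t\in\mathbb R^k$. Let $w_t=\zeta_t+\sigma v_t$, where $\zeta$ is independent standard white noise, $\sigma=1$ for class $c$, and $\sigma=-1$ for class $h$. The state consists of the copies of $u$ multiplied by $10^5k^2$, the vector $w_t$, and white noise in any remaining coordinates.

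This state is an invertible linear image of a system (1), so it is again such a system. The map and its inverse have norm at most $(2d)^C$, which gives the claim about $\kappa$.

The covariances of the two classes have equal determinants. In their average the cross terms between $u$ and $w$ cancel, and each coordinate of $w$ has covariance $I+\Gamma_v$. The value of $\mathsf B$ follows from the determinant form of (3),

$$\mathsf B=\tfrac12\log\det\tfrac{\Gamma_c+\Gamma_h}2-\tfrac14\log\det(\Gamma_c\Gamma_h).$$

Let $T$ add $Hv_t$ to $w_t$, where $H$ has independent $\mathcal N(0,\beta^2)$ entries and $\beta=100k$. By Markov's inequality, $\|H\|_F\le10^4k^2$ except with probability $10^{-4}$. On this event $\|T-I\|\le0.1$.

Number the responses $0,1,\dots,2N$, with $0$ the new one. Condition on all copies of $u$, whose law depends on neither $H$ nor the labels. The informative observations that remain are the $k\times L$ matrices

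$$W_i=Z_i+(H+\sigma_iI)V_i,$$

where $Z_i$ is standard Gaussian and $V_i$ holds the values of $v$.

Expand the rows of $V_i$ in eigenvectors of $\Gamma_v$, taking $m\le L$ without loss of generality. This splits $V_i=V_i'+V_i''$ into independent leading and tail parts. The columns of $V_i'$ lie in the range of a standard Gaussian $k\times m$ matrix $Y_i$, and $\mathbb E\|V_i''\|_F^2\le k\tau$.

The matrix $Y=[Y_0,\dots,Y_{2N}]$ has $p=(2N+1)m$ columns, and $k\ge2p+1$. Define $\Pi=[Y_0,0,\dots,0]\,Y^\dagger$. Then $\Pi V_0'=V_0'$, and $\Pi V_i'=0$ for $i\ge1$. The inverse Wishart mean gives $\mathbb E\|Y^\dagger\|_F^2=p/(k-p-1)\le1$. By Cauchy–Schwarz, $\mathbb E\|\Pi\|_F\le\sqrt{km}\le k$.

Change $\sigma_0$ from $1$ to $-1$, and at the same time make the shifts

$$H\mapsto H+2\Pi,\qquad Z_0\mapsto Z_0+2(I-\Pi)V_0'',\qquad Z_i\mapsto Z_i-2\Pi V_i''\quad(i\ge1).$$

Every $W_i$ is unchanged. Shifting a standard Gaussian vector by $x$ changes its law by at most $\|x\|/2$ in total variation. So the total variation distance between the data laws under the two labels is at most

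$$\frac{\mathbb E\|\Pi\|_F}\beta+\mathbb E(1+\|\Pi\|)\sqrt{(2N+1)k\tau}\ \le\ 0.01+2k^2\sqrt\tau\ \le\ 0.02 .$$

The overall error, averaged over $H$, is thus at least $0.49$. Discarding the event of probability $10^{-4}$ finishes the proof. ∎

**Result 1(b).** Apply Lemma 3 with $q=m=1$ and $k=\lfloor d/2\rfloor\ge7N$. Let $v$ be a scalar autoregression with coefficient $\varrho\in(0,1)$ and variance $a=e^{6b/d}$.

The top eigenvalue of $\Gamma_v$ is at least $\max\{a,aL\varrho^L\}$. The others therefore sum to at most $aL^2(1-\varrho)$. Choose $1-\varrho=\tau/(aL^2)$. Then the lemma applies, and $\mathsf B\ge\frac k2\log a\ge b$. When $b\le d$, this pair lies in $\mathcal S_\kappa$ with $\kappa=(dL)^C$.

**The lower bound in Result 1(c).** Part (b) gives $N^*\ge d/15$. This suffices unless $d^2/b^2$ exceeds a large multiple of $d$. In that case take $N=\lfloor c\,d^2/b^2\rfloor\ge d$ with $c$ small. Lemma 2 and Pinsker's inequality force overall error at least $0.4$, so $N^*>N$. ∎

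## Appendix C: Proof of Result 2

**Lemma 4 (Square-root likelihood classifier).** *Let $P_c,P_h$ be centred Gaussian laws with $\mathsf B(P_c,P_h)\ge b$. Let $\pi$ be a prior on centred Gaussian laws $P_\theta$ such that $\pi\{\theta:\mathrm{KL}(P_a\|P_\theta)\le1\}\ge e^{-K}$ for both $a$. Draw $k$ uniformly from $\{\lceil N/2\rceil,\dots,N\}$. From the training responses $y_{a,i}$, form*

$$\pi_a(d\theta)\propto\prod_{i\le k}p_\theta(y_{a,i})^{1/2}\,\pi(d\theta).$$

*Output the class $a$ that maximizes $\int p_\theta(y)^{1/2}\,d\pi_a$. The overall error is at most $C(1+K/N)/b$.*

*Proof.* By symmetry, let $y\sim P_c$. Define

$$R_a=\int\Big(\frac{p_\theta(y)}{p_c(y)}\Big)^{1/2}d\pi_a,\qquad M_{a,j}=\int\prod_{i\le j}\Big(\frac{p_\theta}{p_a}(y_{a,i})\Big)^{1/2}d\pi .$$

For the analysis, let $y_{c,N+1}$ be an additional draw from $P_c$. Restricting the second integral to the KL ball and applying Jensen's inequality gives

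$$\mathbb E[-\log M_{a,j}]\le K+j/2. \tag{8}$$

*The correct class.* Given $k$, the variable $R_c$ has the law of $M_{c,k+1}/M_{c,k}$. Each ratio $M_{c,j+1}/M_{c,j}$ has mean at most one, so its negative logarithm has nonnegative mean. These means telescope over $j=0,\dots,N$, and $k$ takes at least $(N+1)/2$ values. So (8) gives $\mathbb E[-\log R_c]\le2K/N+1$. Since $\mathbb E(\log R_c)_+\le\mathbb ER_c\le1$, Markov's inequality yields

$$\mathbb P(\log R_c\le-b/4)\le8(1+K/N)/b .$$

*The wrong class.* By (F3), $\mathsf B(P_\theta,P_c)\ge b/2-\mathsf B(P_\theta,P_h)$. By Jensen's inequality,

$$\mathbb E_yR_h=\int e^{-\mathsf B(P_\theta,P_c)}d\pi_h\le e^{-b/2+\eta},\qquad\eta=\frac1k\log\int e^{k\mathsf B(P_\theta,P_h)}d\pi_h\ge0 .$$

By Fubini's theorem and the definition of $\mathsf B$, the variable $e^{k\eta}M_{h,k}$ has mean one given $k$. Its logarithm therefore has nonpositive mean, and (8) gives $\mathbb E\eta\le2K/N+\frac12$. Thus

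$$\mathbb P(\log R_h\ge-b/4)\le\mathbb P(\eta>b/8)+e^{-b/8}\le C(1+K/N)/b .$$

Outside these two events, $R_c>R_h$ and the label is correct. ∎

**Upper bound.** Let $\theta=(G^{-1},\Sigma^{-1},A)$ describe the centred recursion (1) started at $z_1\sim\mathcal N(0,G)$. We require neither stability nor stationarity of $P_\theta$. Under the prior, $G^{-1}$ and $\Sigma^{-1}$ are independent Wishart matrices with $d+1$ degrees of freedom and scale $\kappa I$. Given $\Sigma$, the columns of $A$ are independent $\mathcal N(0,\kappa^3\Sigma)$ vectors.

This normal–Wishart prior is conjugate to every positive power of the likelihood. The scores in Lemma 4 are therefore explicit in determinants of regularized Gram matrices, and can be computed in polynomial time.

For a system in $\mathcal S_\kappa$, both $G$ and $\Sigma$ have spectrum in $[1/\kappa,\kappa]$. Also $AGA^\top\preceq G$, so $\|A\|\le\kappa$. Consider the Euclidean ball of radius $(\kappa dL)^{-C}$ about its parameter. On this ball the KL divergence is at most one and the prior density is at least $e^{-Cd^2\ell}$. The ball has volume at least $e^{-Cd^2\ell}$.

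Hence $K\le Cd^2\ell$, and Lemma 4 gives $N^*\le C(1+d^2\ell/b)$. Taking the better of this bound and Result 1(c) proves the upper bound.

**Lower bound.** For $b\le d$, the pairs in Appendix B lie in $\mathcal S_\kappa$ and give the claim. Now let $b>d$ and $Nb\le c\,d^2/\ell^2$. We apply Lemma 3 to a cascade of low-pass filters. Put

$$j=\lceil\log_2(4\cdot10^6Ld^4)\rceil\le C\ell,\qquad k=\Big\lfloor\frac d{j+2}\Big\rfloor,\qquad w=\frac{10b}{kL},\qquad m=\lceil24wL\rceil+j .$$

The hypotheses give $N\le c\,d/\ell^2$. For $c$ small, it follows that $k\ge d/(2j+4)$, that $10/L\le w\le\frac12$, and that $7Nm\le k$.

Define $\varrho\in[\frac12,1)$ by $(1-\varrho)/\sqrt\varrho=w$, and put $\epsilon^2=2^{-j}(1-\varrho)^2/j$. Let $u^{(0)}$ be white noise of variance $2^j$. With independent standard white noises $\xi^{(i)}$, let

$$u^{(i)}_{t+1}=\varrho u^{(i)}_t+(1-\varrho)u^{(i-1)}_t+\epsilon\,\xi^{(i)}_t\quad(1\le i\le j),\qquad v=u^{(j)} .$$

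This is a system (1) of dimension $q=j+1$. Its operator has norm at most one, its noise covariance is at least $\epsilon^2I$, and each coordinate has variance at most $2^{j+1}$. Its response covariance therefore has spectrum in $[\epsilon^2/4,\ Lq2^{j+1}]$. So $\kappa_0\le(dL)^C$.

With respect to $d\omega/2\pi$, the spectral density of $v$ is

$$f(\omega)=2^j\big(1+4w^{-2}\sin^2(\omega/2)\big)^{-j}+f_\epsilon(\omega),\qquad0\le f_\epsilon\le2^{-j}.$$

It satisfies three bounds:

- $f\le2^{j+1}$ everywhere;
- $f\ge1$ for $|\omega|\le w$;
- $f\le2^{1-j}$ for $4w\le|\omega|\le\pi$.

For $|\omega|\le4w$ and $0\le t<L$, the function $t\mapsto e^{i\omega t}$ differs from its Taylor polynomial of degree $m-1$ by at most $(4wL)^m/m!\le2^{-m}\le2^{-j}$. By the spectral representation, the mean squared distance of $v$ from the $m$-dimensional space of such polynomials is at most

$$L\,2^{-2j}\,2^{j+1}+L\,2^{1-j}=L\,2^{2-j}\le10^{-6}d^{-4}.$$

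This bounds the sum of the eigenvalues of $\Gamma_v$ beyond the $m$ largest.

Finally, a Toeplitz determinant is a product of finite-past prediction variances. By the Kolmogorov–Szegő formula, each is at least the geometric mean of the symbol. Hence

$$\mathsf B=\frac k2\log\det(I+\Gamma_v)\ge\frac{kL}2\int_{-\pi}^{\pi}\log(1+f)\frac{d\omega}{2\pi}\ge\frac{kLw\log2}{2\pi}\ge b .$$

Lemma 3 now shows that $N^*>N$. ∎

## Appendix D: Proof of Result 3

**Upper bound.** Every law in $\mathcal O_{n,\kappa}$ has an innovation representation (Lindquist and Picci, 2015)

$$x_{t+1}=Ax_t+Re_t,\qquad z_t=Fx_t+Je_t,\qquad e_t\sim\mathcal N(0,I_d).$$

Whiten the state on its support, and pad it with constant unobserved coordinates. Then $x_t\sim\mathcal N(0,I_n)$, the matrix $[R\ A]$ has orthonormal rows, and $\|F\|,\|J\|\le\sqrt\kappa$.

Choose an orthonormal state basis $o_1,\dots,o_n$ successively, so that the $i$th vector in the list $R_{\cdot1},\dots,R_{\cdot d},Ao_1,Ao_2,\dots$ lies in the span of $o_1,\dots,o_i$. In this basis, $[R\ A]$ vanishes below its main diagonal.

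The last row is now supported on coordinates $n,\dots,n+d$. A reflection of these coordinates sends it to the last basis vector. By orthogonality, the other rows then vanish in the last coordinate. Repeating this gives

$$[R\ A]=[0\ I_n]H_1\cdots H_n,$$

where $H_i$ is a reflection of coordinates $i,\dots,i+d$.

The law is thus described by $n$ unit vectors in $\mathbb R^{d+1}$ together with $F$ and $J$. These are $O(d(n+d))$ numbers bounded by $\sqrt\kappa$. Since $\|A\|\le1$, the covariance $\Gamma$ is Lipschitz in them with constant $(\kappa ndL)^C$.

So the class has a net of log-cardinality $K\le Cd(n+d)\log(\kappa ndL)$ that approximates every member within KL divergence one. Apply Lemma 4 with the uniform prior on this net.

**Lower bound.** Let $Nb\le c_0nd$, where $c_0$ is a small constant. Put $k=\lfloor n/2\rfloor$ and $G=100k^2$. Take $G$ equally spaced frequencies in $[\pi/4,3\pi/4]$, and split them into $k$ groups of size $100k$. Independently draw $\omega_j$ uniformly from group $j$, and $u_j$ uniformly from the unit sphere of $\mathbb R^d$.

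For a large constant $C_1$, set

$$\beta=\max\{1,16C_1b/k\},\qquad\theta^2=\frac{C_1b}{k\beta}\le\frac1{16},\qquad w=\frac\beta L .$$

If $c_0$ is small, then $\beta\le d$. Let $P_c=\mathcal N(0,I)$ and $P_h=\mathcal N(0,I+X)$, where

$$X=\theta w\sum_{j\le k}T_{\omega_j}\otimes u_ju_j^\top,\qquad (T_\omega)_{st}=(1-w)^{|s-t|}\cos\big(\omega(s-t)\big).$$

Thus $P_h$ is white noise plus $k$ damped oscillators, each with two states.

If $a_h$ decreases from $a_0=1$ to zero, then $\sum_ha_{|h|}\cos(hx)$ is an average of Dirichlet kernels. Its modulus is therefore at most $1/|\sin(x/2)|$. We use this twice.

First, the symbol of $T_\omega$ is the average of two Poisson kernels centred at $\pm\omega$, each at most $2/w$. The points $\pm\omega_j$ are $1/G$-separated. Using $L\ge Cd^2n^4$,

$$\|X\|\le\theta(1+CkGw)\le\tfrac12 .$$

So $P_h\in\mathcal O_{n,2}$.

Second,

$$\operatorname{tr}(T_\omega T_{\omega'})=\tfrac L2\big(g(\omega-\omega')+g(\omega+\omega')\big),\qquad g(x)=\sum_{|h|<L}\Big(1-\frac{|h|}L\Big)(1-w)^{2|h|}\cos(hx).$$

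Here $g\ge0$, since its coefficients are a product of positive definite sequences, and $g(0)\asymp1/w$. Hence $\operatorname{tr}(T_\omega^2)\asymp L/w$, while $0\le\operatorname{tr}(T_\omega T_{\omega'})\le CLG$ for distinct grid points. By (F2),

$$\mathsf B(P_c,P_h)\ge c\|X\|_F^2\ge c\,k\theta^2\beta=c\,C_1b\ge b .$$

For $X,X'\succeq0$ of norm at most $\frac12$, we have $\|XX'\|_F^2\le\frac14\operatorname{tr}(XX')$. So (7) is at most $e^{\operatorname{tr}(XX')}$. Let $\chi^2$ be the divergence of the mixture law of $N+1$ class-$h$ responses from white noise, and put $a=C(N+1)\theta^2\beta$. For small $c_0$ we have $a\le d/4$. Then

$$1+\chi^2\le\mathbb Ee^{(N+1)\operatorname{tr}(XX')}\le e^{ak^2Gw}\prod_{j\le k}\mathbb E\exp\big(a\,\mathbf 1\{\omega_j=\omega_j'\}\langle u_j,u_j'\rangle^2\big).$$

The first factor is at most $e^{0.01}$, by the assumption on $L$. The moments of $d\langle u_j,u_j'\rangle^2$ are at most those of a $\chi^2_1$ variable, so $\mathbb Ee^{a\langle u_j,u_j'\rangle^2}\le\sqrt2$. The product is therefore at most

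$$\Big(1+\frac{\sqrt2-1}{100k}\Big)^k\le e^{0.005}.$$

Thus $\chi^2\le0.02$. Under either label, the complete data are within total variation $0.08$ of white noise. Every classifier has overall error at least $0.42$ on some pair in the family, so $N^*>N$. ∎

## Appendix E: Proof of Result 4

**(a)** Every impossibility statement in Results 1 and 2 came from (2), Lemma 2 or Lemma 3. The first uses a single pair. The second uses one pair and an unknown orthogonal $T$. The third uses one pair and an unknown $T$ with $\|T-I\|\le0.1$. All these matrices belong to $\mathcal T$, and each proof allows the classifier to know the pair.

**(b)** For any $T,T'\in\mathcal T$, inequality (2) shows that the errors under $TP_c$ and $T'P_h$ sum to at least $\frac12e^{-2\mathsf B(TP_c,T'P_h)}$. The overall error at one of $T,T'$ is at least a quarter of this sum. This proves the lower bound.

For the upper bound, take a $(\kappa dL)^{-C}$-net of $\mathcal T$. It has log-cardinality $K\le Cd^2\log(\kappa dL)$, and it approximates every $TP_a$ within KL divergence one. Let $\pi_a$ be uniform on the images of $P_a$ under the net, and use the scores of Lemma 4 with no training data.

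Suppose $y\sim TP_c$, and define $R_c,R_h$ as in that lemma, relative to this law. As in (8), $\mathbb E[-\log R_c]\le K+\frac12$. Also $\mathbb ER_c\le1$ and $\mathbb ER_h\le e^{-b_{\rm orb}}$. Comparing both $\log R_c$ and $\log R_h$ with $-b_{\rm orb}/2$ bounds the error by

$$\frac{2K+3}{b_{\rm orb}}+e^{-b_{\rm orb}/2}\le\frac{Cd^2\log(\kappa dL)}{b_{\rm orb}} .$$

The case $y\sim TP_h$ is symmetric. ∎
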